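# TILT STABILITY UNDER NONDEGENERATE OBSTACLE CONSTRAINTS OF ANY ORDER AND DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tilt stability is characterized for $C^2$ problems in Hilbert space with an obstacle constraint in a Sobolev space of any order $s>0$ in any dimension $d$. The constraint mapping must have a surjective derivative, and a mild condition is imposed at the boundary of the domain. Nothing is assumed about the shape of the contact set, and the states need not be continuous. For $s\le 2+d/2$, the criterion is a Legendre condition together with positivity of the Hessian of the Lagrangian on the directions that vanish almost everywhere for the multiplier. For $s>2+d/2$, an explicit curvature integral is added. The exact Lipschitz modulus is obtained. A companion theorem treats minimization over nonnegative measures in $H^{-s}$, for $s\le2$, a continuous potential and a Legendre Hessian.

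**Key words.** Tilt stability, obstacle problems, state constraints, nonpolyhedric sets, capacity, spectral synthesis, optimization over measures.

**AMS subject classifications.** 49K40, 49J53, 90C31; Secondary 31B15, 46E35

## 1. Introduction.

Poliquin and Rockafellar [17] proposed that second-order theory should characterize the minimizers that respond stably to perturbation. For a smooth function on a polyhedron they gave a complete answer: the Hessian must be positive-definite on the span of the critical cone. They left the corresponding calculation for nonpolyhedral sets open.

Much has since been done in finite dimensions [2], [8], [16]. In infinite dimensions, the basic nonpolyhedral constraint requires a function to lie above an obstacle. In $H^1_0$ this constraint is polyhedric [13], so that the stability theory of [4] and [15] applies. Polyhedricity fails already in $H^2_0$ [20], the space of the plate problem. The curvature that then enters optimality conditions can be defined abstractly [5], but it is hard to compute.

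For state constraints in ordinary differential equations, sufficient conditions for Lipschitz stability are given in [6] and [11] for order one, and in [9] for order two. A characterization for order one, under assumptions on the contact set, is in [3]. Those results concern continuous states. In higher dimensions the states may be unbounded, the feasible set may have empty interior, and the multiplier may live on a set of fractional dimension.

We show that tilt stability nevertheless has an explicit characterization, for all orders and dimensions at once.

**DEFINITION 1.1** (after [17]). *Let $U$ be a Hilbert space and let $f:U\to\mathbb R\cup\{\infty\}$ be finite at $\bar u$. Then $\bar u$ is a tilt-stable local minimizer if, for some $\delta>0$,*
$$M(v)=\operatorname*{argmin}_{|u-\bar u|\le\delta}\{f(u)-\langle v,u\rangle\}$$
*is single-valued and Lipschitz near $v=0$, with $M(0)=\bar u$. The modulus is the infimum of the Lipschitz constants so obtained.*

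Let $\Omega\subset\mathbb R^d$ be open and let $s>0$. We consider
$$f(u)=f_0(u)+\delta_K(G(u)),\qquad K=\{y\in Y\mid y\ge\psi\text{ a.e. in }\Omega\},$$
where $\delta_K$ is the indicator of $K$, at a point $\bar u$ with $\bar y=G(\bar u)\in K$. The first two assumptions are as follows.

**(A1)** $Y$ is a Hilbert space continuously embedded in $H^s_{\rm loc}(\Omega)$. It contains every $H^s$ function with compact support in $\Omega$, and $\psi\in H^s_{\rm loc}(\Omega)$.

**(A2)** The mappings $f_0:U\to\mathbb R$ and $G:U\to Y$ are $C^2$ near $\bar u$, and $A=G'(\bar u)$ is onto.

Put
$$\Gamma=\{(y,\mu)\in K\times Y^*\mid \langle\mu,y'-y\rangle\ge0\text{ for all }y'\in K\}.$$
Call $(u,v,\mu)$ *stationary* if $(G(u),\mu)\in\Gamma$ and $\nabla f_0(u)-v=G'(u)^*\mu$. We suppose that $(\bar u,0,\bar\mu)$ is stationary, as is necessary for a local minimum. The multiplier $\bar\mu$ is unique, and on test functions it acts as a nonnegative Radon measure.

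Write $g=\bar y-\psi$ for the gap. A *cutoff* is a function $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. The last assumption concerns only the boundary of $\Omega$.

**(A3)** The multiplier $\bar\mu$ lies in the $Y^*$-closure of $\{\chi\bar\mu\mid\chi\text{ a cutoff}\}$. Moreover, the functions $w\in Y$ satisfying $|w|\le Cg$ outside a compact subset of $\Omega$, for some $C$, are dense in $Y$.

This is automatic for $Y=H^s(\mathbb R^d)$, and for $Y=H_0^s(\Omega)$ with $s$ an integer (Proposition 5.1).

The criterion involves the Hessian of the Lagrangian and the bottom of its essential spectrum:
$$H(h)=f_0''(\bar u)(h,h)-\langle\bar\mu,G''(\bar u)(h,h)\rangle,$$
$$\lambda_e=\inf\{\liminf H(h_k)\mid |h_k|=1,\ h_k\rightharpoonup0\}.$$
The inequality $\lambda_e>0$ is the Legendre condition.

For a positive-semidefinite matrix $S$ and a vector $b$, let
$$q(S,b)=\sup_\xi\{2\langle b,\xi\rangle-\langle S\xi,\xi\rangle\}.$$
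This equals $\langle b,S^\dagger b\rangle$ when $b$ is in the range of $S$, and $\infty$ otherwise. Sobolev functions are always taken in their quasi-continuous representatives. For a multiplier $\mu$ at $\bar y$, define
$$Q_\mu(w)=\begin{cases}0&\text{if }w=0\ \mu\text{-a.e. and }s\le2+d/2,\\[2pt] \displaystyle\int_\Omega q(\nabla^2g,\nabla w)\,d\mu&\text{if }w=0\ \mu\text{-a.e. and }s>2+d/2,\\[6pt] \infty&\text{otherwise.}\end{cases}$$
In the middle case $g$ and $w$ are $C^2$, and $\nabla^2g$ is positive-semidefinite on the support of $\mu$.

**THEOREM 1.2.** *Under (A1)–(A3), the following are equivalent.*

*(a) The point $\bar u$ is a tilt-stable local minimizer of $f$.*

*(b) One has $\lambda_e>0$, and $H(h)+Q_{\bar\mu}(Ah)>0$ for every $h\ne0$.*

*(c) There are $\sigma>0$ and $\delta>0$ such that*
$$f(u')\ge f(u)+\langle v,u'-u\rangle+\frac\sigma2|u'-u|^2\tag{1.1}$$
*whenever $(u,v,\mu)$ is stationary and $|u-\bar u|,\ |u'-\bar u|,\ |v|\le\delta$.*

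*In that case the modulus equals $1/\min\{\lambda_e,\lambda_Q\}$, where*
$$\lambda_Q=\inf_{|h|=1}\{H(h)+Q_{\bar\mu}(Ah)\}.$$

Thus the curvature of $K$ contributes nothing to tilt stability up to and including the order $2+d/2$. The reason is that an arbitrarily small tilt can move the multiplier onto a set so thin that the curvature can be removed there. The test subspace can be larger than the closed span of the critical cone, so the polyhedral criterion of [17] does not carry over verbatim (Example 5.3).

The equivalence of (a) and (c) is a known principle [4], [7], [14]. The integrand $q$ is the familiar term for an isolated touching point in semi-infinite programming [4], an instance of Kawasaki's envelope effect [10]. The contribution here is the exact criterion (b) for arbitrary $s$, $d$ and contact sets, including the necessity of the Legendre condition, together with the modulus. Constraint systems that violate (A2) are not covered.

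Section 2 develops the approximation of multipliers, and Section 3 computes the curvature. Theorem 1.2 is proved in Section 4. Section 5 gives applications and the companion theorem for measures.

## 2. Multipliers on Thin Sets.

For $a>0$, let $C_a$ be the Bessel capacity associated with $H^a(\mathbb R^d)$. We use the following facts.

**(P1)** A nonnegative measure $m\in H^{-a}$ vanishes on $C_a$-null sets, and $\langle m,w\rangle=\int w\,dm$ for $w\in H^a$. Its squared norm is $\iint k_{2a}(x-x')\,dm\,dm$, where $k_{2a}>0$ is the Bessel kernel. A Borel set has positive capacity exactly when it contains the compact support of a nonzero such measure. Points have positive capacity exactly when $a>d/2$. See [1, Chapters 2, 6 and 7].

**(P2)** Let $E$ be compact. If $2a<d$ and $\mathcal H^{d-2a}(E)<\infty$, then $C_a(E)=0$. If $2a\le d$ and $\mathcal H^\alpha(E)>0$ for some $\alpha>d-2a$, then $C_a(E)>0$. See [1, §5.1].

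**(P3)** A compact set of infinite $\mathcal H^\alpha$-measure contains a compact set of finite positive $\mathcal H^\alpha$-measure. This is Besicovitch's theorem [12, Chapter 8].

**(P4)** Let $E$ be closed and $w\in H^s(\mathbb R^d)$. Suppose that $D^\beta w=0$ on $E$ outside a $C_{s-|\beta|}$-null set, for each $|\beta|<s$. Then $w$ is an $H^s$-limit of functions in $C_c^\infty(\mathbb R^d\setminus E)$. It is also an $H^s$-limit of products $\eta w$, where $0\le\eta\le1$ and $\eta$ vanishes near $E$. This is the spectral synthesis theorem of Hedberg and Netrusov [1, Theorems 9.1.3 and 10.1.1].

By (A1) and the open mapping theorem, the norms of $Y$ and $H^s$ are equivalent on functions supported in a fixed compact subset of $\Omega$. In particular, multiplication by a cutoff is bounded on $Y$.

If $(y,\mu)\in\Gamma$, then $y\pm\chi(y-\psi)\in K$ for every cutoff $\chi$. Hence
$$y=\psi\quad\mu\text{-a.e.}\tag{2.1}$$

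Let $\mathcal M$ consist of the nonnegative measures $m\in H^{-s}$ with compact support in $\Omega$ such that $g=0$ $m$-a.e. We regard these measures as elements of $Y^*$. Each $\chi\bar\mu$ belongs to $\mathcal M$. If $m\in\mathcal M$ and $0\le p\in C_c^\infty(\Omega)$ vanishes on $\operatorname{supp}m$, then
$$(\bar y+p,m)\in\Gamma,\tag{2.2}$$
because $\langle m,y'-\bar y-p\rangle=\int(y'-\psi)\,dm\ge0$ for $y'\in K$.

When $s>1$, call a compact set $E$ *thin* if $C_{s-1}(E)=0$. When $s\le1$, call every compact set thin. Finite unions of thin sets are thin. On a thin set, all conditions in (P4) with $\beta\ne0$ are vacuous.

**LEMMA 2.1.** *Let $s\le1+d/2$, let $m\in\mathcal M$, and let $w\in Y$ vanish $m$-a.e. Then $m$ is a $Y^*$-limit of measures in $\mathcal M$ whose supports are thin sets on which $w$ vanishes.*

*Proof.* We first show that every Borel set of positive $C_s$-capacity contains a thin set of positive $C_s$-capacity. By (P1), it contains a compact set $E$ with $C_s(E)>0$. If $s\le1$, this set will do. If $s>\max\{1,d/2\}$, any one of its points will do, since $s-1\le d/2$.

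In the remaining case, $1<s\le d/2$, put $\alpha=d-2s+2$. If $\mathcal H^\alpha(E)<\infty$, then $E$ is thin by (P2). Otherwise (P3) gives a compact $E'\subset E$ with $0<\mathcal H^\alpha(E')<\infty$. The two parts of (P2) show that $C_{s-1}(E')=0$ and $C_s(E')>0$.

Now fix Borel representatives and put
$$Z=\{x\in\operatorname{supp}m\mid g(x)=w(x)=0\}.$$
This set carries $m$. The nonnegative measures in $H^{-s}$ with thin support contained in $Z$ form a convex cone $\mathcal T\subset\mathcal M$.

Suppose that $m$ is outside the $H^{-s}$-closure of $\mathcal T$. Separation gives $\varphi\in H^s$ with $\int\varphi\,dm<0$ and $\int\varphi\,dm'\ge0$ for all $m'\in\mathcal T$. The set $Z\cap\{\varphi<0\}$ has positive $m$-measure, hence positive capacity. By the first part of the proof and (P1), it contains the support of a nonzero $m'\in\mathcal T$. Then $\int\varphi\,dm'<0$, a contradiction.

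All the supports lie in one compact set, so convergence in $H^{-s}$ implies convergence in $Y^*$. □

**LEMMA 2.2.** *Let $s\le d/2$, $m\in\mathcal M$ and $N\ge1$. There are $m_1,\dots,m_N\in\mathcal M$ with pairwise disjoint supports inside $\operatorname{supp}m$, all arbitrarily close to $m$ in $Y^*$.*

*Proof.* By (P1), $m$ has no atoms. Partition its support into finitely many Borel cells of diameter at most $1/k$, and divide each cell into $N$ parts of equal measure. Let $B_j^k$ be the union of the $j$th parts.

For fixed $j$, the functions $a_k=N1_{B_j^k}-1$ are uniformly bounded, and their integrals against continuous functions tend to zero. Hence $a_k\to0$ weak* in $L^\infty(m)$, and $a_k\otimes a_k\to0$ weak* in $L^\infty(m\otimes m)$. The kernel $k_{2s}$ is integrable for $m\otimes m$, so
$$\|a_km\|_{H^{-s}}^2=\iint k_{2s}(x-x')a_k(x)a_k(x')\,dm\,dm\longrightarrow0.$$
Fix a large $k$. Choose compact sets $E_j\subset B_j^k$ of nearly full measure, and take $m_j=N1_{E_j}m$. The same energy formula shows that the additional error can be made arbitrarily small. □

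## 3. Curvature of the Obstacle Constraint.

The relevant quantity is a version of the curvature functional of [5] in which the base point and the multiplier are allowed to move. For $\varepsilon>0$ and $w\in Y$, let $\Delta_\varepsilon(w)$ be the infimum of $2\langle\mu,w'\rangle/t$ over all
$$(y,\mu)\in\Gamma,\quad y+tw'\in K,\quad 0<t<\varepsilon,\quad |y-\bar y|,\ |\mu-\bar\mu|,\ |w'-w|<\varepsilon.$$
It is nonnegative.

**THEOREM 3.1.** *Under (A1) and (A3), the function $Q=Q_{\bar\mu}$ has the following properties.*

*(i) If $(y_k,\mu_k)\to(\bar y,\bar\mu)$ in $\Gamma$, $0<t_k\to0$, $w_k\rightharpoonup w$ and $y_k+t_kw_k\in K$, then*
$$\liminf\,2\langle\mu_k,w_k\rangle/t_k\ge Q(w).$$

*(ii) One has $\Delta_\varepsilon(w)\le Q(w)$ for every $w$ and every $\varepsilon>0$.*

*(iii) If $w_k\rightharpoonup0$ and $\varepsilon>0$, then $\Delta_\varepsilon(w_k)=0$ for all large $k$.*

Parts (ii) and (iii) rest on a single construction.

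**LEMMA 3.2.** *If $m\in\mathcal M$, $|m-\bar\mu|<\varepsilon$ and $|\tilde w-w|<\varepsilon$, then $\Delta_\varepsilon(w)\le Q_m(\tilde w)$.*

*Proof.* Assume $Q_m(\tilde w)<\infty$, so that $\tilde w=0$ $m$-a.e.

We begin with an approximation away from a compact set $E\subset\Omega$. Let $\chi$ be a cutoff equal to one near $E$. Then $(1-\chi)\tilde w$ is a limit in $Y$ of sums $\varphi+b$ with
$$\varphi\in C_c^\infty(\Omega\setminus E),\qquad b=0\text{ near }E,\qquad |b|\le Cg\text{ a.e. for some }C.\tag{3.1}$$
Indeed, by (A3) we can approximate $\tilde w$ by a function $w_1$ with $|w_1|\le Cg$ outside a compact set. Take a cutoff $\chi_1$ equal to one on that set. Put $b=(1-\chi_1)(1-\chi)w_1$, and obtain $\varphi$ by mollifying $\chi_1(1-\chi)w_1$.

*Case 1: $s\le1+d/2$.* By Lemma 2.1, we may suppose that $E=\operatorname{supp}m$ is thin and that $\tilde w$ vanishes on it. By (P4), followed by multiplication with a fixed cutoff, $\chi\tilde w$ is a limit in $Y$ of functions in $C_c^\infty(\Omega\setminus E)$. Hence there is $w'=\varphi+b$ as in (3.1) with $|w'-w|<\varepsilon$.

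Choose $\rho\in C_c^\infty(\Omega\setminus E)$ with $\rho\ge|\varphi|$, and put $y=\bar y+\gamma\rho$ with $\gamma>0$ small. Then $(y,m)\in\Gamma$ by (2.2), and $y+tw'\in K$ for small $t>0$. Since $\langle m,w'\rangle=0$, we get $\Delta_\varepsilon(w)=0$.

*Reduction to atoms.* When $s>d/2$, the map $x\mapsto\delta_x$ is continuous into $H^{-s}$. Partition $\operatorname{supp}m$ into small Borel cells, and concentrate the mass of each cell at one of its points. This approximates $m$ by finitely supported measures in $\mathcal M$. If $s>2+d/2$, choose in each cell of positive mass a point where $q(\nabla^2g,\nabla\tilde w)$ does not exceed its average. Then $Q_m(\tilde w)$ does not increase.

In the remaining two cases we may therefore suppose that
$$m=\sum_jm_j\delta_{x_j},\qquad m_j>0,\qquad g(x_j)=\tilde w(x_j)=0.$$
Apply (3.1) with $E=\{x_j\}$, choosing $\varphi$ and $b$ so that $\chi\tilde w+\varphi+b$ is within $\varepsilon$ of $w$. Put $L=\operatorname{supp}\chi\cup\operatorname{supp}\varphi$. Fix $0\le p_0\in C_c^\infty(\Omega)$ that equals $|x-x_j|^2$ near each $x_j$ and is positive on $L\setminus E$.

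We shall find $p\in C_c^\infty(\Omega)$ of norm less than $\varepsilon$, vanishing on $E$ and satisfying $p\ge\gamma p_0$ for some $\gamma>0$, together with numbers $c_j\ge0$, such that for all small $t>0$
$$g+p+t\tilde w\ge-\tfrac12c_jt^2\quad\text{on a fixed neighborhood of }x_j.\tag{3.2}$$

This will suffice. Choose $0\le z\in C_c^\infty(\Omega)$ equal to $c_j$ near $x_j$, and set
$$y=\bar y+p,\qquad w'=\chi\tilde w+\varphi+b+\tfrac t2z.$$
Near $E$, the inequality $y+tw'\ge\psi$ is (3.2). On the rest of $L$, the function $p$ has a positive lower bound and $\chi\tilde w+\varphi$ is bounded. Also $g+tb\ge0$ throughout $\Omega$ for small $t$. Thus $y+tw'\in K$ for small $t$, and
$$\Delta_\varepsilon(w)\le2\langle m,w'\rangle/t=\sum_jm_jc_j.\tag{3.3}$$

*Case 2: $1+d/2<s\le2+d/2$.* Let $0\le\theta\in C_c^\infty(\mathbb R^d)$ equal $|\xi|^2$ near zero. As $r\downarrow0$, the functions $r^2\theta(\xi/r)$ have $H^s$-norm $O(r^{2+d/2-s})$ and tend to zero in $L^2$. They therefore tend weakly to zero in $H^s$. By Mazur's lemma, they have finite convex combinations with arbitrarily small norm and support. Each such combination is nonnegative and equals $|\xi|^2$ near zero.

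Given $R>0$, add to a small multiple of $p_0$ the translates to the points $x_j$ of $R$ times such a combination. This produces an admissible $p$ with $p\ge R|x-x_j|^2$ near each $x_j$.

Since $\tilde w$ is $C^1$, we have $|\tilde w(x)|\le\ell|x-x_j|$ near $x_j$, with $\ell$ independent of $R$. So (3.2) holds with $c_j=\ell^2/(2R)$. Letting $R\to\infty$ in (3.3) gives $\Delta_\varepsilon(w)=0$.

*Case 3: $s>2+d/2$.* Take $p=\gamma p_0$ with $\gamma$ small. Write $S_j=\nabla^2g(x_j)$ and $a_j=\nabla\tilde w(x_j)$. Both functions are $C^2$, and $\nabla g(x_j)=0$. For small $|\xi|$ and $t$, the term $\gamma|\xi|^2$ absorbs both Taylor remainders. Hence
$$(g+p+t\tilde w)(x_j+\xi)\ge\tfrac12\langle S_j\xi,\xi\rangle+t\langle a_j,\xi\rangle\ge-\tfrac12t^2q(S_j,a_j).$$
So (3.2) holds with $c_j=q(S_j,a_j)$, and (3.3) is the assertion. □

*Proof of Theorem 3.1(i).* We may assume that the lower limit is a finite limit. Then $\langle\mu_k,w_k\rangle\to0$. For a cutoff $\chi$, both $y_k+t_k\chi w_k$ and $y_k+t_k(1-\chi)w_k$ belong to $K$. Consequently
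$$0\le\langle\mu_k,\chi w_k\rangle\le\langle\mu_k,w_k\rangle.\tag{3.4}$$
It follows that $\langle\bar\mu,\chi w\rangle=0$ for every cutoff, so $w=0$ $\bar\mu$-a.e. This proves (i) when $s\le2+d/2$.

Let $s>2+d/2$. Then $g_k=y_k-\psi\to g$ and $w_k\to w$ in $C^2_{\rm loc}(\Omega)$. By (2.1), $g_k$ and $\nabla g_k$ vanish on $\operatorname{supp}\mu_k$.

Let $\xi$ be a continuous vector field. Expanding the inequality $(g_k+t_kw_k)(x-t_k\xi(x))\ge0$ gives
$$2w_k/t_k\ge2\langle\nabla w,\xi\rangle-\langle\nabla^2g\,\xi,\xi\rangle-o(1),$$
uniformly on $\operatorname{supp}\mu_k\cap\operatorname{supp}\chi$. The nonnegative measures $\chi\mu_k$ converge weak* to $\chi\bar\mu$. Integrating and using (3.4), we obtain
$$\lim2\langle\mu_k,w_k\rangle/t_k\ge\int\chi\,\big[2\langle\nabla w,\xi\rangle-\langle\nabla^2g\,\xi,\xi\rangle\big]\,d\bar\mu.$$
For $\gamma>0$, choose $\xi$ to be a continuous extension of $(\nabla^2g+\gamma I)^{-1}\nabla w$ from $\operatorname{supp}\bar\mu$. There the bracket is at least $\langle\nabla w,(\nabla^2g+\gamma I)^{-1}\nabla w\rangle$, which increases to $q(\nabla^2g,\nabla w)$ as $\gamma\downarrow0$. Apply monotone convergence, first in $\gamma$ and then as $\chi\uparrow1$.

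*Proof of (ii).* By (A3), some $m=\chi\bar\mu$ is within $\varepsilon$ of $\bar\mu$. Since $Q_m\le Q_{\bar\mu}$, Lemma 3.2 applies with $\tilde w=w$.

*Proof of (iii).* Choose $m\in\mathcal M$ within $\varepsilon$ of $\bar\mu$.

If $s>d/2$, we may take $m$ finitely supported. The values of $w_k$ at the atoms tend to zero, and so do the gradients when $s>2+d/2$. Subtracting small multiples of fixed test functions gives $\tilde w_k$ with $|\tilde w_k-w_k|\to0$ and $Q_m(\tilde w_k)=0$. Lemma 3.2 completes this case.

If $s\le d/2$, fix a compact neighborhood $L\subset\Omega$ of $\operatorname{supp}m$ and a cutoff $\chi_0$ equal to one on $L$. The functions $z_k=\chi_0w_k$ are bounded in $H^s$ and tend to zero in $H^{s-1}$.

Given $N$, take $m_1,\dots,m_N$ from Lemma 2.2, all within $\varepsilon$ of $\bar\mu$. Choose cutoffs $\theta_j$ with disjoint supports in $L$, with $\theta_j=1$ near $\operatorname{supp}m_j$. The commutator of $(1-\Delta)^{s/2}$ with multiplication by $\theta_j$ is bounded from $H^{s-1}$ to $L^2$. Hence, as $k\to\infty$,
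$$\sum_j\|\theta_jw_k\|_{H^s}^2=\sum_j\|\theta_j(1-\Delta)^{s/2}z_k\|_{L^2}^2+o(1)\le\|z_k\|_{H^s}^2+o(1).$$
The bound on $z_k$ and the norm equivalence on $L$ do not depend on $N$. If $N$ is large enough, then for every large $k$ some $j$ has $|\theta_jw_k|<\varepsilon$ in $Y$. Apply Lemma 3.2 to $m_j$ and $\tilde w=(1-\theta_j)w_k$. □

## 4. Proof of the Main Result.

The next two statements use only (A2) and stationarity of $(\bar u,0,\bar\mu)$. They hold for any closed convex set $K$ in a Hilbert space $Y$, with $\Gamma$ and $\Delta_\varepsilon$ defined as before.

Surjectivity has two standard consequences. Every local minimizer of $f-\langle v,\cdot\rangle$ near $\bar u$ belongs to a stationary triple. Also, $\mu\to\bar\mu$ along stationary triples with $(u,v)\to(\bar u,0)$. Taylor expansion of the Lagrangian at such a triple gives
$$f_0(u')-f_0(u)-\langle v,u'-u\rangle=\tfrac12H(u'-u)+\langle\mu,G(u')-G(u)\rangle+o(|u'-u|^2)\tag{4.1}$$
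as $(u,u',v)\to(\bar u,\bar u,0)$.

For real $\sigma$, write $(\mathrm G_\sigma)$ for the assertion that (1.1) holds for some $\delta>0$. The multiplier term in (4.1) is nonnegative for feasible $u'$, so $(\mathrm G_{-r})$ holds for some $r>0$.

The following lemma is of the type proved in [4], [7] and [14]. We include a proof to keep track of the constants.

**LEMMA 4.1.** *If $(\mathrm G_\sigma)$ holds with $\sigma>0$, then $\bar u$ is tilt-stable with constant $1/\sigma$. If $\bar u$ is tilt-stable with constant $\kappa>0$, then $(\mathrm G_{1/\kappa})$ holds.*

*Proof.* Assume $(\mathrm G_\sigma)$, with $\delta$ small. By (1.1) at $(\bar u,0,\bar\mu)$, every $u\in M(v)$ has $|u-\bar u|\le2|v|/\sigma$. For small $v$ it is therefore interior to the ball, and stationary. Adding two instances of (1.1) shows that $M$ is single-valued and $(1/\sigma)$-Lipschitz on the set $D$ of small $v$ with $M(v)\ne\emptyset$.

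Stegall's principle [18] says that a proper lower semicontinuous function, bounded below on a closed ball of a Hilbert space, attains its minimum there after each of a dense set of linear perturbations. So $D$ is dense near zero. By the Lipschitz estimate and lower semicontinuity, $D$ is also relatively closed. This proves tilt stability.

Conversely, let $M$ be single-valued and $\kappa$-Lipschitz on an open ball $V$ about zero. The finite continuous convex function
$$\phi(v)=\sup_{|u-\bar u|\le\delta}\{\langle v,u\rangle-f(u)\}$$
has $M$ as a continuous selection of its subdifferential on $V$. Thus $\nabla\phi=M$ there, and
$$\phi(v')\le\phi(v)+\langle M(v),v'-v\rangle+\tfrac\kappa2|v'-v|^2.$$
Let $v$ be small, $u=M(v)$ and $u'$ near $\bar u$. Insert $v'=v+(u'-u)/\kappa$ in $f(u')\ge\langle v',u'\rangle-\phi(v')$. This gives (1.1) with $\sigma=1/\kappa$.

It remains to show that every stationary triple with $(u,v)$ near $(\bar u,0)$ has $u=M(v)$. Fix $0<\tau<2/r$, and let $v'$ minimize $\phi+\frac\tau2|\cdot|^2-\langle u+\tau v,\cdot\rangle$. Then
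$$u'=u+\tau(v-v')\in\partial\phi(v').$$
Monotonicity and $\bar u\in\partial\phi(0)$ give $\tau|v'|\le|u-\bar u+\tau v|$. So $v'$ is small and $u'=M(v')$. Add the inequality $f(u)\ge f(u')+\langle v',u-u'\rangle$ to $(\mathrm G_{-r})$. The result is $(1/\tau-r/2)|u'-u|^2\le0$. Hence $u'=u$ and $v'=v$. □

**PROPOSITION 4.2.** *Let $Q:Y\to[0,\infty]$ be weakly sequentially lower semicontinuous and homogeneous of degree two, with $Q(0)=0$. Suppose that it has properties (i) and (ii) of Theorem 3.1, and define $\lambda_Q$ from it as in Theorem 1.2.*

*(1) Property $(\mathrm G_\sigma)$ holds whenever $\sigma<\min\{\lambda_e,\lambda_Q\}$.*

*(2) Property $(\mathrm G_\sigma)$ implies $\sigma\le\lambda_Q$. If (iii) holds, it also implies $\sigma\le\lambda_e$.*

*(3) If $\lambda_e>0$ and $H(h)+Q(Ah)>0$ for all $h\ne0$, then $\lambda_Q>0$.*

*Proof.* For unit vectors $h_k\rightharpoonup h$, we have $H(h_k)=H(h)+H(h_k-h)+o(1)$ and $|h_k-h|^2\to1-|h|^2$. Therefore
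$$\liminf H(h_k)\ge H(h)+\lambda_e(1-|h|^2).\tag{4.2}$$
Applying this to a weakly convergent minimizing sequence for $\lambda_Q$ proves (3).

Suppose that $(\mathrm G_\sigma)$ fails. Take stationary triples $(u_k,v_k,\mu_k)\to(\bar u,0,\bar\mu)$ and feasible points $u_k'\to\bar u$ that violate (1.1). Put
$$t_k=|u_k'-u_k|,\qquad h_k=\frac{u_k'-u_k}{t_k},\qquad w_k=\frac{G(u_k')-G(u_k)}{t_k}.$$
Along a subsequence, $h_k\rightharpoonup h$ and $w_k\rightharpoonup Ah$. By (4.1), (4.2) and (i),
$$\sigma\ge H(h)+Q(Ah)+\lambda_e(1-|h|^2)\ge\min\{\lambda_e,\lambda_Q\}.$$
This proves (1).

For (2), let $B$ be a bounded right inverse of $A$. The mapping
$$u\mapsto(I-BA)(u-\bar u)+B(G(u)-\bar y)$$
has derivative $I$ at $\bar u$. Its local inverse $\Psi$ satisfies $\Psi'(0)=I$ and $G(\Psi(x))=\bar y+Ax$.

Suppose that $h_j$ are unit vectors with $\Delta_{1/j}(Ah_j)\le c<\infty$. Choose admissible data $(y_j,\mu_j,t_j,w_j)$ with $2\langle\mu_j,w_j\rangle/t_j\le c+1/j$. Set $\hat h_j=h_j+B(w_j-Ah_j)$ and
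$$u_j=\Psi(B(y_j-\bar y)),\qquad u_j'=\Psi(B(y_j-\bar y)+t_j\hat h_j).$$
Then $G(u_j)=y_j$, $G(u_j')=y_j+t_jw_j\in K$, and $(u_j'-u_j)/t_j-h_j\to0$. With $v_j=\nabla f_0(u_j)-G'(u_j)^*\mu_j$, the triple $(u_j,v_j,\mu_j)$ is stationary and $v_j\to0$. Now (1.1) and (4.1) give
$$\sigma\le\liminf H(h_j)+c.$$
By (ii), we may take $h_j=h$ and $c=Q(Ah)$ whenever this is finite. Thus $\sigma\le\lambda_Q$. Under (iii), we may take $c=0$ and let $h_j$ be a sufficiently sparse subsequence of any weakly null sequence of unit vectors. Thus $\sigma\le\lambda_e$. □

*Proof of Theorem 1.2.* The condition $w=0$ $\bar\mu$-a.e. defines a closed subspace of $Y$. When $s>2+d/2$, weak convergence implies locally uniform convergence of gradients, and Fatou's lemma applies to the curvature integral. Hence $Q_{\bar\mu}$ is weakly sequentially lower semicontinuous.

Theorem 3.1 and Proposition 4.2 now give
$$\sup\{\sigma\mid(\mathrm G_\sigma)\text{ holds}\}=\min\{\lambda_e,\lambda_Q\},$$
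and show that this number is positive exactly when (b) holds. Lemma 4.1 gives the equivalence with (a) and the formula for the modulus. □

## 5. Application to Obstacle Problems and to Minimization over Measures.

We first verify the boundary assumption in the usual settings.

**PROPOSITION 5.1.** *Given (A1), assumption (A3) holds in each of the following cases.*

*(a) $\Omega=\mathbb R^d$ and $Y=H^s(\mathbb R^d)$.*

*(b) $\Omega$ is any open set, $s$ is an integer and $Y=H_0^s(\Omega)$.*

*(c) Bounded functions are dense in $Y$, and $g$ has a positive lower bound outside a compact subset of $\Omega$.*

*Proof.* In (a) and (b), every $w\in Y$ is a limit of products $\chi w$ with cutoffs $\chi$. In (b) this is part of Hedberg's theorem [1, Theorem 9.1.3]. The density condition follows. Also $\langle\bar\mu,w\rangle\le\sup_\chi\langle\chi\bar\mu,w\rangle$ for all $w$. By separation, $\bar\mu$ is in the closure of the convex set $\{\chi\bar\mu\}$.

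In (c), the density condition is immediate. Take $\chi=1$ on the exceptional compact set. For bounded $w\in Y$, both $\bar y\pm t(1-\chi)w$ are feasible for small $t$. Hence $\bar\mu=\chi\bar\mu$. □

Let $\Omega$ be bounded. Let $\ell(x,y)$ be measurable in $x$ and $C^2$ in $y$, with $\ell(\cdot,0)\in L^1$, $\ell_y(\cdot,0)\in L^2$ and $\ell_{yy}$ bounded. For an integer $s\ge1$ and $\psi\in H^s_{\rm loc}(\Omega)$, consider the problem
$$\text{minimize }\int_\Omega\Big[\tfrac12|\nabla^sy|^2+\ell(x,y)\Big]dx\quad\text{over }y\in H_0^s(\Omega),\ y\ge\psi.\tag{5.1}$$

**COROLLARY 5.2.** *A stationary point $\bar y$ of (5.1), with multiplier $\bar\mu$, is a tilt-stable local minimizer if and only if*
$$\int_\Omega\big[|\nabla^sw|^2+\ell_{yy}(x,\bar y)w^2\big]dx+Q_{\bar\mu}(w)>0\quad\text{for all }0\ne w\in H_0^s(\Omega).$$

*Proof.* The space $H_0^s(\Omega)$ embeds compactly in $L^p(\Omega)$ for some $p>2$. The objective is therefore $C^2$, and $\lambda_e>0$. Apply Theorem 1.2 with $G$ the identity, using Proposition 5.1(b). □

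For the plate problem, $s=2$, there is no curvature term in any dimension. For $s=3$ it occurs only when $d=1$, and for $s=4$ only when $d\le3$.

The next example shows that the span of the critical cone is too small a test space.

**EXAMPLE 5.3.** Let $U=Y=H^2(\mathbb R^d)$ and $\bar y=0$. Let $\psi\le0$ be smooth and vanish on the ball of radius two. Let $\bar\mu$ be surface measure on the unit sphere $\Sigma$.

A function $w$ in the critical cone $T_K(0)\cap\bar\mu^\perp$ is nonnegative on that ball and vanishes on $\Sigma$. Its radial difference quotients converge in $L^2(\Sigma)$ from both sides, so its normal derivative vanishes too. The closed span $V_0$ of the critical cone is thus a proper subspace of $V=\{w\mid w|_\Sigma=0\}$.

Choose a unit vector $e\in V$ orthogonal to $V_0$, and put
$$f_0(y)=\langle\bar\mu,y\rangle+\tfrac12|y|^2-\langle e,y\rangle^2.$$
The Hessian satisfies the Legendre condition and is coercive on $V_0$. But $H(e)+Q_{\bar\mu}(e)=-1$, so zero is not tilt-stable.

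We turn to the dual cone
$$K^+=\{m\in H^{-s}(\mathbb R^d)\mid m\ge0\}.$$
It is the feasible set when a Bessel energy $\frac12\|m\|_{H^{-s}}^2$ is minimized together with an external field and a possibly nonconvex interaction, the total mass being free. The multiplier is now a function, the potential.

**THEOREM 5.4.** *Let $0<s\le2$, and let $J$ be $C^2$ near $\bar m\in K^+$. Suppose that $\bar y=J'(\bar m)\in H^s(\mathbb R^d)$ is continuous and nonnegative, that $\langle\bar m,\bar y\rangle=0$, and that $J''(\bar m)$ satisfies the Legendre condition. Put $Z=\{\bar y=0\}$. Then $\bar m$ is a tilt-stable local minimizer of $J$ on $K^+$ if and only if*
$$J''(\bar m)(\nu,\nu)>0\quad\text{for every nonzero }\nu\in H^{-s}\text{ with }\operatorname{supp}\nu\subset Z.$$

*Proof.* Let $Q$ be the indicator of the closed subspace $\{\nu\mid\operatorname{supp}\nu\subset Z\}$. By Lemma 4.1 and Proposition 4.2, it suffices to verify (i) and (ii) for $K^+$. Here $\Gamma$ consists of the nonnegative pairs $(m,y)$ with $\langle m,y\rangle=0$.

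For (i), suppose that $(m_k,y_k)\to(\bar m,\bar y)$ in $\Gamma$, that $m_k+t_k\nu_k\ge0$ and $\nu_k\rightharpoonup\nu$, and that $\langle\nu_k,y_k\rangle/t_k$ is bounded. For a cutoff $\chi$, both $\chi y_k$ and $(1-\chi)y_k$ are nonnegative and annihilated by $m_k$. Hence
$$0\le\langle\nu_k,\chi y_k\rangle\le\langle\nu_k,y_k\rangle\to0.$$
By linearity, $\langle\nu,\zeta\bar y\rangle=0$ for all $\zeta\in C_c^\infty(\mathbb R^d)$.

We use two standard facts [19, Chapter 13]. The space $H^s\cap L^\infty$ is an algebra with continuous multiplication, and it is preserved under composition with smooth functions that vanish at zero. If $\varphi\in C_c^\infty(\mathbb R^d\setminus Z)$, it follows that $\varphi/\bar y$ is a compactly supported continuous function in $H^s$. Its mollifications $\zeta_j$ converge uniformly and in $H^s$, so $\zeta_j\bar y\to\varphi$ in $H^s$. Thus $\langle\nu,\varphi\rangle=0$, and $Q(\nu)=0$.

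For (ii), we check that (P4) applies to $\bar y$ and $Z$. Only the case $1<s\le2$ needs an argument. Let $m\in H^{1-s}$ be a nonnegative measure with compact support in $Z$. Difference quotients of $\bar y$ converge in $H^{s-1}$, so for every $\xi\in\mathbb R^d$,
$$\int\partial_\xi\bar y\,dm=\lim_{t\downarrow0}\int\frac{\bar y(x+t\xi)}t\,dm\ge0.$$
By (P1), the set $Z\cap\{\partial_\xi\bar y<0\}$ is $C_{s-1}$-null. Using both signs of each coordinate vector, we find that $\nabla\bar y=0$ on $Z$ outside a $C_{s-1}$-null set.

Now (P4) gives functions $y$ arbitrarily close to $\bar y$ in $H^s$, with $0\le y\le\bar y$, each vanishing on an open set $O\supset Z$. In particular $\langle\bar m,y\rangle=0$.

Let $\nu$ be supported in $Z$. By cutting off and mollifying, approximate it by $\nu'\in C_c^\infty(O)$. Choose $\rho\in C_c^\infty(O)$ with $\rho\ge|\nu'|$, and put $m=\bar m+\gamma\rho$ with $\gamma>0$ small. Then $(m,y)\in\Gamma$, $m+t\nu'\ge0$ for $0<t\le\gamma$, and $\langle\nu',y\rangle=0$. Therefore $\Delta_\varepsilon(\nu)=0$ for every $\varepsilon>0$. □

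The test in Theorem 5.4 involves distributions that need not be limits of measures on $Z$. For instance, when $s=2$ and $Z$ is a sphere, it includes the dipole layers on that sphere. We have not obtained a characterization over $K^+$ for $s>2$ or for discontinuous potentials.

## REFERENCES

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer-Verlag, Berlin, 1996.

[2] M. Benko, H. Gfrerer and B. S. Mordukhovich, *Characterizations of tilt-stable minimizers in second-order cone programming*, SIAM J. Optim., 29 (2019), pp. 3100–3130.

[3] J. F. Bonnans and A. Hermant, *Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods*, ESAIM Control Optim. Calc. Var., 14 (2008), pp. 825–863.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.

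[5] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[6] A. L. Dontchev and W. W. Hager, *Lipschitzian stability for state constrained nonlinear optimal control*, SIAM J. Control Optim., 36 (1998), pp. 698–718.

[7] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim., 23 (2013), pp. 256–267.

[8] H. Gfrerer and B. S. Mordukhovich, *Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions*, SIAM J. Optim., 25 (2015), pp. 2081–2119.

[9] A. Hermant, *Stability analysis of optimal control problems with a second-order state constraint*, SIAM J. Optim., 20 (2009), pp. 104–129.

[10] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming, 41 (1988), pp. 73–96.

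[11] K. Malanowski, *Sufficient optimality conditions in stability analysis for state-constrained optimal control*, Appl. Math. Optim., 55 (2007), pp. 255–271.

[12] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[13] F. Mignot, *Contrôle dans les inéquations variationnelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[14] B. S. Mordukhovich and T. T. A. Nghia, *Second-order variational analysis and characterizations of tilt-stable optimal solutions in infinite-dimensional spaces*, Nonlinear Anal., 86 (2013), pp. 159–180.

[15] ———, *Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control*, SIAM J. Optim., 24 (2014), pp. 1344–1381.

[16] B. S. Mordukhovich, P. Tang and C. Wang, *Second-order characterizations of tilt stability in composite optimization*, arXiv:2507.11253, 2025.

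[17] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

[18] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., 236 (1978), pp. 171–176.

[19] M. E. Taylor, *Partial Differential Equations III: Nonlinear Equations*, Springer-Verlag, New York, 1996.

[20] G. Wachsmuth, *A guided tour of polyhedric sets*, J. Convex Anal., 26 (2019), pp. 153–188.
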